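# Strong Consistency in Bayesian Network Structure Learning by Change of Measure

Claude

*Autonomous unpublished manuscript*

**Abstract:** An information criterion for learning a Bayesian network charges $d_n/2$ per parameter at sample size $n$. Suzuki's theorem identifies $2\log\log n$ as the borderline for recovering every structure almost surely. We give a short proof that uses neither the law of the iterated logarithm nor a quadratic expansion of the likelihood. Both directions follow from one change-of-measure identity. The setting is Suzuki's: i.i.d. data, finite alphabets, a known order of the nodes, an identifiable structure, and $d_n=o(n)$. The proof also gives the borderline for each strictly positive distribution, namely $(2/\Delta)\log\log n$, where $\Delta$ is the least number of parameters that an extra link can add. Thus $2\log\log n$ is the worst case over networks if two of the variables are binary, and it can be lowered otherwise.

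## 1 Introduction

Let $X^{(1)},\dots,X^{(N)}$ take values in finite alphabets of sizes $\alpha^{(1)},\dots,\alpha^{(N)}\ge 2$. For a set $\pi$ of nodes, write $X^\pi=(X^{(r)})_{r\in\pi}$. The variables form a Bayesian network if each node $j$ has a parent set $\pi_*^{(j)}\subseteq\{1,\dots,j-1\}$ such that the conditional distribution of $X^{(j)}$ given its predecessors depends only on $X^{\pi_*^{(j)}}$. We observe a sample $x^n$ of $n$ independent copies of the whole vector, and want to recover the parent sets.

The nodes can be treated one at a time. Fix $j$, and put $Y=X^{(j)}$ and $\pi_*=\pi_*^{(j)}$. Let $\hat P_n$ denote empirical probabilities. The estimate $\hat\pi_n$ is any $\pi\subseteq\{1,\dots,j-1\}$ that minimizes

$$L(\pi,x^n)=H(\pi,x^n)+\frac{k(\pi)}2\,d_n,$$

where

$$H(\pi,x^n)=-\sum_{t=1}^n\log \hat P_n(Y_t\mid X_t^\pi),\qquad k(\pi)=(\alpha^{(j)}-1)\prod_{r\in\pi}\alpha^{(r)}$$

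(Suzuki, 1993). Logarithms are natural, and throughout we assume $d_n\ge0$ and $d_n/n\to0$. The choices $d_n=2$ and $d_n=\log n$ give the criteria of Akaike (1974) and of Schwarz (1978) and Rissanen (1978).

**Assumption 1** At every node, if $\pi\not\supseteq\pi_*$, then $P(Y=\cdot\mid X^{\pi_*})$ and $P(Y=\cdot\mid X^{\pi})$ differ with positive probability.

This is implication (6) of Suzuki (2005). His own assumption is that the set of configurations on which the two distributions differ has positive probability whenever it is nonempty. That implies ours: if $\pi$ omits a true parent, then a change in that parent alone sometimes alters the first distribution and never alters the second, so the set is nonempty. Probabilities equal to zero are allowed unless we say otherwise.

We call $\{d_n\}$ *strongly consistent* for the network if, almost surely, $\hat\pi_n=\pi_*$ at every node for all large $n$. Hannan and Quinn (1979) found the borderline $2\log\log n$ for autoregressions. Theorem 3 of Suzuki (2005) is the corresponding statement for Bayesian networks under Assumption 1 (see Suzuki, 2006, for classification):

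- if $\liminf d_n/(2\log\log n)>1$, then $\{d_n\}$ is strongly consistent for every network;
- if $\limsup d_n/(2\log\log n)<1$ and $N\ge2$, then it is not strongly consistent for some network.

We prove both assertions. In the second, the choice of network must include the choice of alphabets, unless two of them are already binary. For all other prescribed alphabets the assertion is false, and our Theorem 3 supplies the correct threshold.

The usual route to such results expands the likelihood to second order and applies a law of the iterated logarithm (e.g. Nishii, 1988). Suzuki decomposes the quadratic form into squares and quotes a martingale version of that law. Gassiat and van Handel (2013, Theorem 2.6 and Remark 2.8) treat general models under entropy conditions. They observe that in regular models the log likelihood ratio has limit superior $1$ on the scale $\log\log n$, whatever the dimensions. The constant in our Theorem 1 is therefore known, and our contribution is the proof.

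That proof needs no expansion, no matrices and no quoted fluctuation theorem. Its only inputs are the strong law of large numbers, the first Borel–Cantelli lemma, the inequalities of Markov and Chebyshev, and textbook facts about Kullback–Leibler divergence. The constant $1$ appears because $\sum i^{-c}$ converges for $c>1$ and diverges for $c=1$.

The devices we combine have earlier sources. The upper bound applies the inequality of Ville (1939) to a two-part code with precision $n^{-1/2}$ (Rissanen, 1978; Barron and Cover, 1991). Iterated-logarithm bounds from likelihood ratios or coding appear in Robbins (1970) and Vovk (1987), and the weights $i^{-c}$ on dyadic scales appear in van der Pas and Grünwald (2018). The lower bound adapts the change of measure on disjoint events by which Chen and Li (2015) simplified a sequential testing bound of Farrell (1964).

Section 2 studies the two ways in which $\hat\pi_n$ can be wrong, and Section 3 deduces the main theorem.

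## 2 The two kinds of error

For distributions $P,Q$ on a finite set, let $D(Q\|P)=\sum_aQ(a)\log\frac{Q(a)}{P(a)}$ and $\|Q-P\|=\sum_a|Q(a)-P(a)|$. Divergence is additive over independent samples and does not increase on passing to marginals. It also satisfies

$$\frac12\|Q-P\|^2\le D(Q\|P)\le\sum_a\frac{(Q(a)-P(a))^2}{P(a)}. \tag{1}$$

The left side is Pinsker's inequality, and the right side follows from $\log x\le x-1$ (see Cover and Thomas, 2006).

### 2.1 Superfluous links

**Theorem 1** *Let $\pi\supsetneq\pi_*$ and $G_n=H(\pi_*,x^n)-H(\pi,x^n)$. Then, almost surely,*

$$\limsup_{n\to\infty}\frac{G_n}{\log\log n}\le1 .$$

*If the joint distribution is strictly positive, then equality holds almost surely.*

*Proof of Theorem 1:* Put $S=X^{\pi_*}$ and $U=X^{\pi\setminus\pi_*}$. Let $P$ be the distribution of $Z=(S,U,Y)$, and let $A$ be its support. For any group $W$ of these three variables, let

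$$R_n(W)=\sum_{t=1}^n\log\frac{\hat P_n(W_t)}{P(W_t)}\ge0 .$$

This is $n$ times the divergence of the empirical marginal of $W$ from the true one. Write $R_n=R_n(Z)=nD(\hat P_n\|P)$. Since $P(y\mid s,u)=P(y\mid s)$ on $A$, the true probabilities cancel in the identity

$$G_n=R_n-R_n(S,U)-R_n(S,Y)+R_n(S).$$

As $0\le R_n(S)\le R_n(S,U)$, it follows that

$$R_n-R_n(S,U)-R_n(S,Y)\le G_n\le R_n. \tag{2}$$

For a distribution $Q$ on $A$, define

$$\ell_n(Q)=\sum_{t=1}^n\log\frac{Q(Z_t)}{P(Z_t)}=R_n-nD(\hat P_n\|Q). \tag{3}$$

Write $\Pr_Q$ for probability when the $Z_t$ are i.i.d. with distribution $Q$. Every event $B$ determined by $Z_1,\dots,Z_n$ satisfies

$$\Pr\nolimits_Q(B)=E_P\big[e^{\ell_n(Q)}\mathbf 1_B\big]. \tag{4}$$

We apply (4) to a sequence of disjoint events twice, once for each bound.

**Upper bound.** For fixed $Q$ and $\lambda$, the events "$n$ is the first time at which $\ell_n(Q)\ge\lambda$" are disjoint. Summing (4) over them gives Ville's inequality,

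$$\Pr\nolimits_P\{\ell_n(Q)\ge\lambda\text{ for some }n\}\le e^{-\lambda}.$$

Fix $c>1$, and let $\mathcal Q_i$ be the set of distributions on $A$ whose values are multiples of $2^{-i}$. For $Q\in\mathcal Q_i$, take $\lambda=c\log i+2^i\|Q-P\|$. Then

$$\sum_{Q\in\mathcal Q_i}e^{-\lambda}\le i^{-c}\prod_{a\in A}\sum_{z\in\mathbb Z}e^{-|z-2^iP(a)|}\le 4^{|A|}\,i^{-c},$$

which is summable in $i$. By the Borel–Cantelli lemma, almost surely, for all large $i$,

$$\ell_n(Q)<c\log i+2^i\|Q-P\|\qquad\text{for all }Q\in\mathcal Q_i\text{ and all }n. \tag{5}$$

Given $n$, choose $i$ with $n\le4^i<4n$, so that $\log i=\log\log n+O(1)$. Order $A$ and round the cumulative sums of $\hat P_n$ down to multiples of $2^{-i}$. This gives $Q\in\mathcal Q_i$ with $|Q(a)-\hat P_n(a)|\le2^{-i}$ for all $a$. By the strong law, $Q\to P$ almost surely as $n\to\infty$. Hence (1) yields

$$nD(\hat P_n\|Q)\le\sum_{a\in A}\frac1{Q(a)}=O(1)$$

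and

$$2^i\|Q-P\|\le|A|+2\sqrt n\,\|\hat P_n-P\|\le|A|+\sqrt{8R_n}.$$

Substituting these bounds in (3) and (5), we obtain

$$R_n-\sqrt{8R_n}\le c\log\log n+O(1).$$

Thus $\limsup R_n/\log\log n\le c$ almost surely. Let $c$ decrease to $1$ along a sequence and use (2).

**Lower bound.** Now let $P$ be strictly positive, and fix $0<c<b<1$. Choose values $s$, $u\ne u'$ and $y\ne y'$. Perturb $P$ by adding $\theta$ at $(s,u,y)$ and $(s,u',y')$, and subtracting $\theta$ at $(s,u,y')$ and $(s,u',y)$. This leaves the marginals of $(S,U)$ and $(S,Y)$ unchanged.

By continuity, for all large $i$ there is a $\theta_i\in(0,\frac12\min_aP(a)]$ for which the perturbed distribution $Q_i$ satisfies

$$i!\,D(Q_i\|P)=b\log i .$$

Consider the event

$$B_i=\{G_{i!}>c\log i\ \text{ and }\ \ell_{i!}(Q_i)\le\log i\}.$$

We first check that $\Pr_{Q_i}(B_i)\to1$. Put $n=i!$ and sample from $Q_i$.

- The sum $\ell_n(Q_i)$ has mean $b\log i$. Its terms are independent and $O(\theta_i)$, so its variance is $O(n\theta_i^2)$, which is $O(\log i)$ by the left side of (1). Hence $\ell_n(Q_i)/\log i\to b$ in probability.
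- The pair $(S,U)$ has the same distribution as under $P$. By the right side of (1), $R_n(S,U)$ has mean at most $\sum_{s,u}(1-P(s,u))\le|A|$. The same bound holds for $R_n(S,Y)$. Hence both, divided by $\log i$, tend to $0$ in probability.

By (2) and (3), $G_n\ge\ell_n(Q_i)-R_n(S,U)-R_n(S,Y)$. Since $c<b<1$, the claim follows.

Fix a large $m$. For $i>m$, let $C_i$ be the event that none of $B_m,\dots,B_{i-1}$ occurs, and let $\delta=\lim_i\Pr_P(C_i)$. The event $C_i$ depends only on the first $(i-1)!$ observations. The divergence between their distributions under $Q_i$ and under $P$ is

$$(i-1)!\,D(Q_i\|P)=\frac{b\log i}{i}\to0 .$$

Pinsker's inequality therefore gives $\Pr_{Q_i}(C_i)\to\delta$, and so $\Pr_{Q_i}(C_i\cap B_i)\to\delta$. The events $C_i\cap B_i$ are disjoint, and $e^{\ell_{i!}(Q_i)}\le i$ on $B_i$. By (4),

$$1\ge\sum_{i>m}\Pr\nolimits_P(C_i\cap B_i)\ge\sum_{i>m}\frac{\Pr_{Q_i}(C_i\cap B_i)}{i}=\sum_{i>m}\frac{\delta+o(1)}i .$$

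This forces $\delta=0$. As $m$ was arbitrary, almost surely infinitely many $B_i$ occur. Since $\log\log(i!)\sim\log i$, we get $\limsup G_n/\log\log n\ge c$. Let $c$ increase to $1$ along a sequence. ∎

### 2.2 Omitted links

**Theorem 2** *Under Assumption 1, if $\pi\not\supseteq\pi_*$, then almost surely $L(\pi,x^n)>L(\pi_*,x^n)$ for all large $n$.*

*Proof of Theorem 2:* The quantity $H(\pi,x^n)/n$ is a conditional entropy of the empirical distribution, and so a continuous function of it. By the strong law and $d_n/n\to0$, almost surely

$$\frac{L(\pi,x^n)-L(\pi_*,x^n)}n\to E\log\frac{P(Y\mid X^{\pi_*})}{P(Y\mid X^\pi)} .$$

Given all its predecessors, $Y$ has distribution $P(\cdot\mid X^{\pi_*})$. The limit is therefore $E\,D\big(P(\cdot\mid X^{\pi_*})\,\|\,P(\cdot\mid X^\pi)\big)$, which is positive by Assumption 1. ∎

## 3 The threshold for strong consistency

Let $\Delta$ be the minimum of $k(\pi)-k(\pi_*)$ over all nodes and all candidates $\pi\supsetneq\pi_*$. If no link can be added, put $\Delta=\infty$ and $1/\Delta=0$. For any $r\in\pi\setminus\pi_*$ at node $j$,

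$$k(\pi)-k(\pi_*)\ge(\alpha^{(j)}-1)(\alpha^{(r)}-1)\ge1, \tag{6}$$

so $\Delta\ge1$. Put $\rho_n=d_n/(2\log\log n)$ for $n\ge3$.

**Theorem 3** *Suppose that Assumption 1 holds, $d_n\ge0$ and $d_n/n\to0$.*

1. *If $\liminf\rho_n>1/\Delta$, then $\{d_n\}$ is strongly consistent. In particular, $\liminf\rho_n>1$ suffices for every such network.*
2. *If $\limsup\rho_n<1/\Delta$ and the joint distribution is strictly positive, then almost surely the estimated structure is wrong for infinitely many $n$. In particular, if $\limsup\rho_n<1$ and $N\ge2$, then $\{d_n\}$ is not strongly consistent for some network on $N$ nodes. The alphabets of this network may be prescribed, provided that two of them are binary.*

*Proof of Theorem 3:* For $\pi\supsetneq\pi_*$,

$$\frac{L(\pi,x^n)-L(\pi_*,x^n)}{\log\log n}=\big(k(\pi)-k(\pi_*)\big)\rho_n-\frac{G_n}{\log\log n}. \tag{7}$$

In case 1, Theorem 1 shows that (7) is almost surely positive for all large $n$. Theorem 2 excludes the candidates $\pi\not\supseteq\pi_*$. There are finitely many nodes and candidates, so almost surely $\pi_*$ is eventually the unique minimizer at every node.

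In case 2, choose a node and a $\pi$ that attain $\Delta$. By the equality in Theorem 1, (7) is almost surely negative infinitely often, and at those times $\hat\pi_n\ne\pi_*$.

For the last assertions, take $N$ independent uniform variables, of which $X^{(r)}$ and $X^{(j)}$, with $r<j$, are binary. All parent sets are empty, so Assumption 1 holds vacuously. The distribution is strictly positive. The link from $r$ to $j$ adds exactly one parameter, so $\Delta=1$. ∎

**Remark 1** The condition on the alphabets cannot be dropped. If at most one alphabet is binary, then (6) gives $\Delta\ge2$ for every network. By part 1, $d_n=\frac32\log\log n$ is then strongly consistent for every network satisfying Assumption 1, although $\rho_n=3/4$.

**Remark 2** Equation (9) of Suzuki (2005) gives $k(\pi)-k(\pi_*)$ as the limit superior in Theorem 1. This is a valid upper bound, but Theorem 1 shows that it is not attained when more than one parameter is added. The discrepancy arises in his equation (14), where a limit superior is exchanged with a sum. The proof above does not use either equation.
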